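# Size Versus Strength in Disaggregated Network Flow Models: Grouping Destinations Is Nearly Optimal in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

When one origin serves $K$ destinations in a directed network with arc set $A$, giving each destination its own commodity strengthens the linear programming bound but multiplies the size of the model by $K$. We ask how small a formulation can be if it must retain a fraction $1/\alpha$ of this bound, for $1\le\alpha\le K$. With unit demands and uncapacitated fixed-charge costs, merging destinations into groups of at most $\alpha$ achieves this with $O(|A|K/\alpha)$ inequalities. We construct acyclic networks, with $|A|$ a large polynomial in $K$, on which every such formulation needs $\Omega\big(|A|K/(\alpha\log^2(2\alpha))\big)$ constraints, provided that its constraints do not depend on the costs. The lower bound allows arbitrary auxiliary variables. It also holds for semidefinite constraints of bounded order, and hence for second-order cone models. In particular, the fully disaggregated model has optimal worst-case size, up to a constant factor, among these formulations that keep a fixed fraction of its bound.

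**Keywords:** fixed-charge network flows, variable disaggregation, extended formulations, lower bounds.

## 1 Introduction

Disaggregation is a standard way to tighten a network flow model with economies of scale, and its main drawback is size. Croxton, Gendron and Magnanti [5] study this conflict for piecewise linear costs. They compare models having one commodity per origin with models having one per origin-destination pair, and they use experiments to recommend compromises. We ask what the best compromise is among all formulations.

Consider a directed network with arc set $A$, an origin $o$, and destinations $1,\dots,K$ with demands $d_k>0$. For a set $\Gamma$ of destinations, write $d(\Gamma)=\sum_{k\in\Gamma}d_k$. Arcs are uncapacitated. Arc $a$ has a concave cost given by $g_a(0)=0$ and $g_a(x)=\min_{s\in S_a}(f_a^s+c_a^sx)$ for $x>0$, where $f_a^s,c_a^s\ge0$. Segment $s$ attains the minimum between the breakpoints $b_a^{s-1}$ and $b_a^s$, which run from zero to the total demand.

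Each partition of the destinations into groups $\Gamma$ gives a linear program (LP), which we call the *grouped model*:

$$\min\ \sum_{a\in A}\sum_{s\in S_a}\Big(f_a^sy_a^s+c_a^s\sum_\Gamma x_a^{\Gamma s}\Big)\tag{1}$$

subject to, for all $\Gamma$, $a$ and $s$:

$$\Big(\sum_s x_a^{\Gamma s}\Big)_{a\in A}\ \text{ is a flow that sends } d_k \text{ from } o \text{ to each } k\in\Gamma,\tag{2}$$

$$b_a^{s-1}y_a^s\le\sum_\Gamma x_a^{\Gamma s}\le b_a^sy_a^s,\qquad \sum_s y_a^s\le1,\tag{3}$$

$$0\le x_a^{\Gamma s}\le d(\Gamma)\,y_a^s.\tag{4}$$

With a single group, this is the LP relaxation of the model called ME in [5]. With singleton groups, it is the relaxation of the fully disaggregated model SE, whose value we denote by $Z_{SE}$.

Many other models are conceivable. One could use overlapping groups, weighted or signed sums of commodities, groups that change from arc to arc, or variables with no flow interpretation. To cover all of them we use the following definition. It refers only to the *pure fixed-charge case*, with unit demands, one segment per arc and no variable costs. A lower bound in this case also applies to any modeling scheme that handles more general costs. A *design* is an inclusion-minimal arc set that connects $o$ to every destination.

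**Definition.** A *formulation of order $q$ and size $N$* for a network consists of:

- a vector $\xi$ of any number of variables, subject to any number of linear equations;
- constraints $M_r(\xi)\succeq0$ for $r=1,\dots,N$, where $M_r$ is an affine map into the symmetric matrices of some order at most $q$;
- an affine map $y(\xi)\in\mathbb R^A$ such that the incidence vector of every design equals $y(\xi)$ for some feasible $\xi$.

The formulation is *$\alpha$-strong* if $f\cdot y(\xi)\ge Z_{SE}(f)/\alpha$ for every feasible $\xi$ and every vector $f\ge0$ of fixed charges.

Order 1 means a linear program with $N$ inequalities. Order 2 covers second-order cone programs, with $N$ proportional to the total dimension of the cones. The constraints may depend on the network in any way, but not on $f$. Some such restriction is necessary, since otherwise the single inequality $f\cdot y\ge Z_{SE}(f)$ would suffice.

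For $1\le\alpha\le K$, grouping always gives an $\alpha$-strong LP of size $O(|A|K/\alpha)$. Our main result, Theorem 8, shows that nothing does much better. For fixed $q$, all large $K$ and all even $n\ge K^{40}$, there is a network with $|A|=K+2Kn$ arcs on which every $\alpha$-strong formulation of order $q$ has size

$$N>\frac{|A|\,K}{10^5\,q^4\,\alpha\,\log_2^2(512\alpha)}.\tag{5}$$

The same network serves for all $\alpha\in[1,K]$. The upper and lower bounds differ by a factor $O(\log^2(2\alpha))$, so they match whenever $\alpha$ is constant.

Section 2 discusses related work. Section 3 analyzes the grouped model, and Section 4 proves (5). Section 5 interprets the proof and draws consequences for several origins and for integrality gaps. Section 6 concludes.

## 2 Prior Literature

Wong [17] uses one commodity per destination for the directed Steiner tree problem, which is our pure fixed-charge case. Rardin and Wolsey [14] describe the projection of the disaggregated model for uncapacitated fixed-charge flows. The computational price of disaggregation is discussed in [1, 5]. Van Vyve and Wolsey [16] and Kazemi, Le Bodic, Ernst and Krishnamoorthy [8] propose intermediate models that trade strength for size. These works examine particular families of models. Grouping is a familiar device, and we claim no novelty for the elementary analysis in Section 3.

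The study of lower bounds for arbitrary extended formulations goes back to Yannakakis [18], and approximate versions are developed in [2, 3]. A recent preprint [15] gives superpolynomial size bounds for approximating the integer optimum of Steiner problems. Our benchmark $Z_{SE}$ is itself computed by a compact LP, so the issue here is the exact polynomial.

The closest work concerns the spanning tree polytope of the complete graph on $n$ nodes, whose disaggregated flow formulation has size $\Theta(n^3)$. Pokutta [13] proves that symmetric formulations need cubic size. Pelleriti and Pokutta [12] prove an $\Omega(n^2\log n)$ bound without symmetry, and a near-cubic bound has been announced under the same preprint number. That line of work addresses the size of linear descriptions of one polytope. We allow a multiplicative loss as large as $K$, determine the dependence on that loss, and admit conic constraints. We know of no earlier trade-off of this kind. Our networks have many transshipment nodes, so our theorem does not imply a bound for spanning trees.

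The proof borrows several tools. Testing a relaxation with a signed measure, after separating the few coordinates on which a constraint depends strongly, is in the spirit of Chan, Lee, Raghavendra and Steurer [3]. From Cohen et al. [4] we take a reweighting theorem and the exchange argument used in Lemma 2. Rescaling a subspace to study its sign patterns recalls Forster [6]. The normalization in Section 4.2 is the optimal design argument of Kiefer and Wolfowitz [9].

## 3 The Grouped Model

The loss caused by grouping is controlled by the size of the groups.

**Proposition 1** *Let $Z$ be the value of the grouped model (1)-(4), and let $\rho=\max_\Gamma\big(d(\Gamma)/\min_{k\in\Gamma}d_k\big)$. For uncapacitated concave costs, $Z_{SE}\le\rho Z$.*

**Proof:** Take an optimal solution $(x,y)$ and regard the pairs $(a,s)$ as parallel arcs. Decompose the flow of each group into simple paths and cycles, and discard the cycles. Let $d_kp_a^{ks}$ be the flow on $(a,s)$ of the paths that end at $k$. Then $p_a^k=\sum_sp_a^{ks}\le1$, and (4) gives $p_a^{ks}\le\rho y_a^s$.

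For $p\in\mathbb R_+^K$, define

$$\hat g_a(p)=\int_0^\infty g_a\big(d(\{k:p^k>t\})\big)\,dt.$$

This is the Lovász extension of the submodular function $\Gamma\mapsto g_a(d(\Gamma))$. It is convex [10] and positively homogeneous, hence subadditive. Since $g_a(x)\le f_a^s+c_a^sx$ for every $s$,

$$\hat g_a\big((p_a^k)_k\big)\le\sum_s\hat g_a\big((p_a^{ks})_k\big)\le\sum_s\Big(f_a^s\max_kp_a^{ks}+c_a^s\sum_kd_kp_a^{ks}\Big).$$

The right-hand sides sum to at most $\rho Z$.

For each arc $a$ and $t\in[0,1]$, consider the integer solution on that arc which carries the full demand of exactly the destinations with $p_a^k>t$. Averaging over $t$ gives a feasible solution of SE with commodity flows $d_kp_a^k$ and cost $\sum_a\hat g_a((p_a^k)_k)$. ■

With unit demands and $1\le\alpha\le K$, groups of size at most $\lfloor\alpha\rfloor$ give $\rho\le\alpha$, and at most $4K/\alpha$ groups are needed. In the pure fixed-charge case we obtain an $\alpha$-strong LP of size $O(|A|K/\alpha)$. The same size bound holds for concave costs with a bounded number of segments.

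## 4 Arbitrary Formulations

We show that a formulation that is too small contains a cheap point. The point is an affine combination of designs in which some coefficients are negative. Three properties make the construction work:

- The *limited attention property* says that one constraint can be sensitive to only $O(\alpha)$ destinations.
- The *sign-matching property* provides a rerouting of one destination that the constraints sensitive to it cannot detect.
- The *near-feasibility property* says that all other constraints tolerate this rerouting, up to an error that is cheap to repair.

### 4.1 The Network and Its Cuts

The network $\mathcal N(K,n)$ has an origin $o$, a set $U$ of $K$ *hubs*, a set $J$ of $n$ *relays*, and $K$ destinations with unit demand. It contains all arcs from $o$ to $U$, from $U$ to $J$, and from $J$ to the destinations. Thus $|A|=K+2Kn$.

Throughout this section, $q$ is fixed, $K$ is large, $n\ge K^{40}$ is even, and $1\le\alpha\le K$. Constants in $O(\cdot)$ depend only on $q$. We set

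$$m=\frac{Kn}2,\quad \ell=\log_2(512\alpha),\quad\beta=\frac1{4\ell^2},\quad\eta=\frac1{100\alpha},\quad\varepsilon=K^{-3},\quad\theta=K^{-13}.$$

For a real number $x$, write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$.

A *hub tree* is a pair $\tau=(u,\sigma)\in U\times J^K$. It represents the design formed by the paths $o\to u\to\sigma_l\to l$, for $l=1,\dots,K$. For a signed measure $\mu$ and a function $F$ on hub trees, let $\langle\mu,F\rangle=\sum_\tau\mu(\tau)F(\tau)$.

We choose a cut at random, in two stages.

1. Choose a destination $k$ uniformly. Independently, choose a uniform subset $J_1\subset J$ of size $n/2$. Put $J_2=J\setminus J_1$ and $E=U\times J_1$, so that $|E|=m$.
2. Choose independent uniform signs $\chi_u$ for $u\in U$ and $\chi_j$ for $j\in J_1$. Put $X=\{u:\chi_u=1\}$, $B=\{j\in J_1:\chi_j=1\}$ and $Y=J\setminus B$.

For $e=(u,j)\in E$, let $\chi_e=\chi_u\chi_j$. Given the first stage, the vector $\chi=(\chi_e)_{e\in E}$ has mean zero and identity covariance.

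Give fixed charge 1 to the arcs entering the node set $X\cup B\cup\{k\}$, and charge 0 to all other arcs. Commodity $k$ must enter this set, so $Z_{SE}\ge1$. The cost of a hub tree is

$$C(u,\sigma)=\mathbf 1[u\in X]+\mathbf 1[u\notin X]\,\big|B\cap\{\sigma_1,\dots,\sigma_K\}\big|+\mathbf 1[\sigma_k\notin B]\ \le\ K+1.\tag{6}$$

We use four kinds of probability distributions on hub trees:

- $P$ is uniform on $U\times J^K$.
- $Q$ is uniform on $U\times Y^K$.
- For $e=(u,j)\in U\times J$, the distribution $P_e^l$ fixes the hub to $u$ and $\sigma_l$ to $j$, and draws the other relays independently and uniformly from $J$.
- $Q_e^l$ is the same as $P_e^l$, except that it draws the other relays from $Y$.

### 4.2 The Limited Attention Property

Fix a formulation of order $q$. For each hub tree $\tau$, fix a feasible point $\xi(\tau)$ that represents it. Consider one constraint $r$, and write $M(\tau)=M_r(\xi(\tau))\succeq0$.

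We first normalize $M$ by operations that do not affect whether $\langle\mu,M\rangle\succeq0$. Restrict all the matrices $M(\tau)$ to the orthogonal complement of their common kernel. If they are all zero, we ignore the constraint. Otherwise, let $q'\le q$ be their new order.

Choose a probability distribution $\nu$ that maximizes $\det\langle\nu,M\rangle$, and let $R=\langle\nu,M\rangle\succ0$. Differentiating toward the point mass at $\tau$ gives $\operatorname{tr}(R^{-1}M(\tau))\le q'$. After replacing $M$ by $(q'R)^{-1/2}M(q'R)^{-1/2}$, we therefore have

$$0\preceq M(\tau)\preceq I\quad\text{for all }\tau,\qquad\langle\nu,M\rangle\succeq I/q.\tag{7}$$

By an orthogonal change of basis, we may also assume that $W=Kn\langle P,M\rangle$ is diagonal. Its diagonal entries $W_p$ are positive.

Put $M_e^l=\langle P_e^l,M\rangle$ and $M_j^l=\sum_{u\in U}M_{(u,j)}^l$. Then $\sum_{j\in J}M_j^l=W$ for every $l$. Call a pair $(l,j)$ *heavy* if $(M_j^l)_{pp}>\theta W_p$ for some $p$. The set $H$ of heavy pairs does not depend on the random choices, and

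$$|H|\le qK/\theta=qK^{14}.\tag{8}$$

Let $D_j^l=M_j^l$ if $(l,j)$ is heavy, and $D_j^l=0$ otherwise. Write $D_j=\sum_lD_j^l$ and $D(J')=\sum_{j\in J'}D_j$.

Given $J_1$, we say that the constraint *ignores* destination $l$ if

$$2\sum_{j\in J'\cap J_1}D_j^l\ \preceq\ \eta\,D(J')\qquad\text{whenever }J_2\subseteq J'\subseteq J.\tag{9}$$

Otherwise it *watches* $l$. This notion does not depend on the second stage.

**Lemma 2** *The expected number of destinations that a constraint watches is at most $4q^2/\eta$.*

**Proof:** Let $R^\dagger$ denote the pseudoinverse of $R$. We use the fact that

$$0\preceq R'\preceq R\quad\text{implies}\quad R'\preceq\operatorname{tr}(R^\dagger R')\,R.\tag{10}$$

For $j\in J_1$, define

$$\lambda_j^l=\operatorname{tr}\big((D(J_2)+D_j)^\dagger D_j^l\big),\qquad\lambda_j=\sum_l\lambda_j^l.$$

Suppose that $j$ is chosen uniformly from $J_1$. Conditionally on the set $J'=J_2\cup\{j\}$, the element $j$ is uniform in $J'$. Moreover, $\sum_{i\in J'}\operatorname{tr}(D(J')^\dagger D_i)=\operatorname{rank}D(J')\le q$. Hence $\mathbb E\lambda_j\le q/(n/2+1)$, and

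$$\mathbb E\sum_{j\in J_1}\lambda_j\le q.\tag{11}$$

Call $j\in J_1$ *small* if $\lambda_j\le1/2$, and *large* otherwise. If $j$ is small, (10) gives $D_j\preceq\frac12(D(J_2)+D_j)$, so $D_j\preceq D(J_2)$. Applying (10) again gives $D_j^l\preceq2\lambda_j^lD(J_2)$. If $j$ is large, we use $D_j^l\preceq\pi_j^lD_j$, where $\pi_j^l=\operatorname{tr}(D_j^\dagger D_j^l)$ and $\sum_l\pi_j^l\le q$.

It follows that (9) holds for every $l$ that satisfies both

$$\sum_{j\text{ small}}\lambda_j^l\le\eta/4\qquad\text{and}\qquad\pi_j^l\le\eta/2\ \text{ for all large }j.$$

At most $(4/\eta)\sum_{j\text{ small}}\lambda_j$ destinations fail the first condition. Each large $j$ causes at most $2q/\eta\le(4q/\eta)\lambda_j$ destinations to fail the second. The constraint thus watches at most $(4q/\eta)\sum_{j\in J_1}\lambda_j$ destinations, and (11) completes the proof. ■

### 4.3 The Sign-Matching Property

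We need two published results.

**Theorem 3** ([4, Lemma 1]) *For every subspace $L\subseteq\mathbb R^E$ and every $\beta>0$, there is a diagonal matrix $\Lambda$ whose diagonal entries lie in $[0,1]$, with at most $(\dim L)/\beta$ of them different from 1, such that the orthogonal projection $\Pi$ onto $\Lambda L$ satisfies $\Pi_{ee}\le\beta$ for all $e$.*

**Theorem 4** (Hypercontractivity; see [11, Theorem 9.21]) *If $h$ is a polynomial of degree at most 2 in independent uniform signs and $t\ge2$, then $(\mathbb E|h|^t)^{1/t}\le(t-1)(\mathbb Eh^2)^{1/2}$.*

Together they show that a subspace of small dimension has an orthogonal vector whose signs nearly all agree with $\chi$. In the next lemma, the first stage is fixed and expectations are over the signs.

**Lemma 5** *For every subspace $L\subseteq\mathbb R^E$, there is a vector $z\in\mathbb R^E$, depending linearly on $\chi$, such that:*

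*(a) $z$ is orthogonal to $L$;*

*(b) $\mathbb E(c\cdot z)^2\le\|c\|_2^2$ for every fixed $c\in\mathbb R^E$;*

*(c) $\mathbb E(\chi\cdot z)\ge(1-\beta)\big(m-(\dim L)/\beta\big)$;*

*(d) for each $e$, the distance $\delta_e$ from $\chi_ez_e$ to the interval $[0,2]$ satisfies $\mathbb E\delta_e\le1/(512\alpha)$.*

**Proof:** Take $\Lambda$ and $\Pi$ from Theorem 3, and let $z=\Lambda(I-\Pi)\chi$. For $c\in L$, we have $c\cdot z=(\Lambda c)\cdot(I-\Pi)\chi=0$, which proves (a). Part (b) holds because $\chi$ has identity covariance and $\Lambda(I-\Pi)$ has operator norm at most 1. Part (c) follows from $\mathbb E(\chi\cdot z)=\sum_e\Lambda_{ee}(1-\Pi_{ee})$.

For (d), let $h=(\Pi\chi)_e$. Then $\chi_ez_e=\Lambda_{ee}(1-\chi_eh)$, so $\delta_e\le(|h|-1)^+\le|h|^\ell$. Since $\mathbb Eh^2=\Pi_{ee}\le\beta$, Theorem 4 gives

$$\mathbb E\delta_e\le(\ell\sqrt\beta)^\ell=2^{-\ell}=1/(512\alpha).\qquad■$$

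We apply Lemma 5 to the subspace $L$ spanned by the following vectors:

- the indicator vectors of the $K$ rows and the $n/2$ columns of $E=U\times J_1$;
- for every constraint that watches $k$ and every matrix position $(p,p')$, the vector $\big((M_e^k)_{pp'}\big)_{e\in E}$.

This subspace depends only on the first stage. Since $k$ is uniform and independent of $J_1$, Lemma 2 gives

$$\mathbb E\dim L\le K+\frac n2+\frac{400\,q^4\alpha N}{K}.\tag{12}$$

For $e=(u,j)\in E$, define

$$v_e=\begin{cases}z_e^-&\text{if }j\in B,\\ (z_e^--2)^+&\text{if }j\notin B.\end{cases}$$

Thus $z_e+v_e\ge0$ when $j\in B$, and $z_e+v_e\ge-2$ otherwise. Our signed measure is

$$\mu_0=\sum_{e\in E}z_eP_e^k+\sum_{e\in E}v_eQ_e^k+\eta Kn\,Q+\varepsilon Kn\,P.\tag{13}$$

Only the first sum can have negative coefficients. Its total mass is zero, because the row sums of $z$ vanish.

### 4.4 The Near-Feasibility Property

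We first check that drawing relays from $Y$ instead of $J$ has little effect on a fixed function.

**Lemma 6** *Fix $F:J^{K-1}\to[-1,1]$, and let $\bar F(Y)$ be its average over $Y^{K-1}$. Then $\mathbb E\big(\bar F(Y)-\bar F(J)\big)^2\le32K^2/n$.*

**Proof:** Given $Y$, draw $\sigma$ and $\sigma'$ independently and uniformly from $Y^{K-1}$. The quantity to be bounded is the expectation of

$$(F(\sigma)-\bar F(J))\,(F(\sigma')-\bar F(J)).$$

This product lies in $[-4,4]$, and it has mean zero under the uniform law on $J^{2K-2}$.

The law of $Y$ is invariant under permutations of $J$. Hence, conditionally on all its coordinates being distinct, $(\sigma,\sigma')$ is uniform among tuples with distinct coordinates. The same is true under the uniform law. Since $|Y|\ge n/2$, a repeated coordinate has probability at most $4K^2/n$ under either law. The two laws are therefore within total variation distance $4K^2/n$, which gives the bound. ■

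For a constraint normalized as in Section 4.2, define its *violation* as the least $\phi\ge0$ such that $\langle\mu_0,M\rangle\succeq-\phi I$.

**Lemma 7** *Every constraint has expected violation $O(K^{-4})$.*

**Proof:** If the constraint watches $k$, then $\sum_ez_eM_e^k=0$ by Lemma 5(a). The other terms of (13) are nonnegative measures, so $\phi=0$.

Suppose now that the constraint ignores $k$. Put $\tilde M_e^l=\langle Q_e^l,M\rangle$, and let $\gamma_e^l$ be the operator norm of $\tilde M_e^l-M_e^l$. Applying Lemma 6 to each matrix entry gives

$$\mathbb E(\gamma_e^l)^2=O(K^2/n)\qquad\text{for every fixed }l\text{ and }e\in U\times J.\tag{14}$$

Call $e=(u,j)\in E$ heavy if $(k,j)\in H$, and light otherwise. Dropping the positive semidefinite terms $v_e\tilde M_e^k$ with $e$ light, we obtain

$$\langle\mu_0,M\rangle\succeq\Big[\sum_{e\text{ light}}z_eM_e^k+\varepsilon W\Big]+\Big[\sum_{e\text{ heavy}}(z_eM_e^k+v_e\tilde M_e^k)\Big]+\eta Kn\langle Q,M\rangle.\tag{15}$$

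We bound the three terms using nonnegative errors $\phi_1,\phi_2,\phi_3$. These errors are defined whether or not the constraint ignores $k$, so we can estimate their unconditional expectations.

*The light term.* Fix the first stage and let $\Delta=\sum_{e\text{ light}}z_eM_e^k$. For a position $(p,p')$, put $\omega_{pp'}=\sqrt{W_pW_{p'}}$. By Lemma 5(b) and positive semidefiniteness,

$$\mathbb E\Delta_{pp'}^2\le\sum_{e\text{ light}}(M_e^k)_{pp}(M_e^k)_{p'p'}.$$

By lightness, this sum is at most $\theta\omega_{pp'}^2$. By (7), it is also at most $\min(W_p,W_{p'})\le\omega_{pp'}$. Theorem 4 then gives $\mathbb E\Delta_{pp'}^4\le81\theta\omega_{pp'}^3$, and so

$$\mathbb E\Big(|\Delta_{pp'}|-\frac{\varepsilon\omega_{pp'}}q\Big)^+\le\frac{\mathbb E\Delta_{pp'}^4}{(\varepsilon\omega_{pp'}/q)^3}\le\frac{81q^3\theta}{\varepsilon^3}=O(K^{-4}).$$

Let $\phi_1$ be the sum of these positive parts over all positions. By the Cauchy-Schwarz inequality, a symmetric matrix whose entries are at most $\varepsilon\omega_{pp'}/q$ in absolute value is $\succeq-\varepsilon W$. Truncating the entries of $\Delta$ at these levels changes it by at most $\phi_1$ in operator norm. Hence the first term of (15) is $\succeq-\phi_1I$, and $\mathbb E\phi_1=O(K^{-4})$.

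*The heavy term.* By the choice of $v$, the second term of (15) is

$$\succeq-2\sum_{j\in Y\cap J_1}D_j^k-\phi_2I,\qquad\text{where }\phi_2=\sum_{e\text{ heavy}}v_e\gamma_e^k.$$

Set $v_e=0$ for $e\notin E$, and condition on $k$. Then $\phi_2$ is a sum over a fixed set of at most $K|H|$ arcs. Lemma 5(b) and $v_e\le|z_e|$ give $\mathbb Ev_e^2\le1$. The Cauchy-Schwarz inequality, (8) and (14) now give

$$\mathbb E\phi_2=O\big(K|H|\cdot K/\sqrt n\big)=O(K^{-4}).$$

*The last term.* Let $h(\tau)$ be the number of pairs $(l,j)\in H$ with $\sigma_l=j$. Every integer $h\ge0$ satisfies $1\ge h-\binom h2$, so (7) gives $M\succeq hM-\binom h2I$ at every hub tree. Since $|Y|\le n$,

$$Kn\langle Q,hM\rangle=\frac n{|Y|}\sum_{(l,j)\in H,\ j\in Y}\ \sum_{u\in U}\tilde M_{(u,j)}^l\ \succeq\ D(Y)-\sum_{(l,j)\in H}\sum_{u\in U}\gamma_{(u,j)}^l\,I.$$

Under $Q$, two distinct heavy pairs occur together with probability at most $|Y|^{-2}\le4/n^2$. Therefore

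$$Kn\langle Q,M\rangle\succeq D(Y)-\phi_3I,\qquad\text{where }\phi_3=\sum_{(l,j)\in H}\sum_{u\in U}\gamma_{(u,j)}^l+\frac{2K|H|^2}n.$$

By (8) and (14), $\mathbb E\phi_3=O(K^{16}/\sqrt n+K^{29}/n)=O(K^{-4})$.

Substituting the three estimates in (15) yields

$$\langle\mu_0,M\rangle\succeq\eta D(Y)-2\sum_{j\in Y\cap J_1}D_j^k-(\phi_1+\phi_2+\phi_3)I.$$

The constraint ignores $k$, so (9) with $J'=Y$ gives $\phi\le\phi_1+\phi_2+\phi_3$. ■

### 4.5 The Lower Bound

It remains to compute the cost of $\mu_0$ and to repair the violations.

**Theorem 8** *For every $q\ge1$ there is a $K_0$ with the following property. If $K\ge K_0$, $n\ge K^{40}$ is even, and $1\le\alpha\le K$, then every $\alpha$-strong formulation of order $q$ for $\mathcal N(K,n)$ has size*

$$N>\frac{|A|\,K}{10^5\,q^4\,\alpha\,\log_2^2(512\alpha)}.$$

*This holds even if $\alpha$-strength is required only for fixed charges in $\{0,1\}$.*

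**Proof:** Suppose that $N$ is at most the stated quantity. Since $|A|\le6m$, the last term of (12) is at most $m/(32\ell^2)$. For large $K$ we also have $K+n/2\le2m/K\le m/(32\ell^2)$. Thus $\mathbb E\dim L\le\beta m/4$. As $\beta\le1/324$, Lemma 5(c) gives

$$\mathbb E(\chi\cdot z)\ge0.74\,m.$$

Let $T=(U\setminus X)\times B$ be the set of charged arcs between hubs and relays, and write $z(T)=\sum_{e\in T}z_e$. The row and column sums of $z$ vanish, so

$$z(T)=\frac14\sum_{(u,j)\in E}z_{(u,j)}(1-\chi_u)(1+\chi_j)=-\frac14\,\chi\cdot z.$$

Hence $\mathbb Ez(T)\le-0.185\,m$.

We now evaluate $C-1/\alpha$ on the four terms of (13). Let $\zeta=(1-1/n)^{K-1}$. By (6),

$$\langle P_{(u,j)}^k,C\rangle=\mathbf 1[u\in X]+\mathbf 1[u\notin X]\big(\zeta_0+\zeta\,\mathbf 1[j\in B]\big)+\mathbf 1[j\notin B],$$

where $\zeta_0$ is the expected number of relays of $B$ used by the other destinations. Terms that depend only on $u$ or only on $j$ cancel against $z$. The first sum in (13) therefore contributes $\zeta z(T)$.

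Next, $\langle Q_e^k,C\rangle$ equals 1 for $e\in T$ and is at most 2 for every $e$. On $T$ we have $\chi_e=-1$, so $v_e=-z_e+z_e^+\le-z_e+\delta_e$. Outside $T$ we have $v_e\le\delta_e$: on $X\times B$ because $\chi_e=1$, and elsewhere because $v_e\le(|z_e|-2)^+$. The second sum thus contributes at most

$$-(1-1/\alpha)\,z(T)+2\sum_e\delta_e.$$

Finally, $\langle Q,C\rangle\le2$ and $\langle P,C\rangle\le K+1$. Altogether,

$$\langle\mu_0,C-1/\alpha\rangle\le\Big(\zeta-1+\frac1\alpha\Big)z(T)+2\sum_e\delta_e+4\eta m+2(K+1)\varepsilon m.$$

For large $K$, we have $\zeta-1+1/\alpha\ge1/\alpha-K/n\ge0.9/\alpha$ and $2(K+1)\varepsilon\le0.01/\alpha$. Using Lemma 5(d), we obtain

$$\mathbb E\langle\mu_0,C-1/\alpha\rangle\le(-0.16+0.004+0.04+0.01)\frac m\alpha<-\frac m{10\alpha}.\tag{16}$$

Let $\phi_r$ be the violation of constraint $r$, and let $\nu_r$ be its distribution from (7). Define

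$$\mu=\mu_0+q\sum_r\phi_r\nu_r.$$

The added measures are nonnegative, so (7) gives $\langle\mu,M_r(\xi(\cdot))\rangle\succeq0$ for every $r$. By (6), Lemma 7 and $N\le mK$, the repair increases the left-hand side of (16) by at most

$$q(K+1)N\cdot O(K^{-4})=O(m/K^2).$$

For large $K$ this is less than $m/(10\alpha)$. Some outcome of the random choices therefore satisfies $\langle\mu,C\rangle<\langle\mu,1\rangle/\alpha$.

Fix that outcome. Since $\langle\mu,1\rangle\ge\eta Kn>0$, we can form

$$\xi^*=\frac1{\langle\mu,1\rangle}\sum_\tau\mu(\tau)\,\xi(\tau).$$

This is an affine combination of feasible points, so it satisfies all the equations of the formulation. It satisfies the other constraints by the choice of $\mu$. Its cost is $\langle\mu,C\rangle/\langle\mu,1\rangle<1/\alpha\le Z_{SE}/\alpha$, so the formulation is not $\alpha$-strong. ■

## 5 Interpretation and Consequences

The cheap point has a simple picture. Take hubs $u\notin X$ and $u'\in X$, and relays $j\in B$ and $j'\notin B$. The route $o\to u\to j\to k$ pays for the arc $(u,j)$. Adding a circulation with the signs of $\chi$ turns it into

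$$o\to u\to j'\leftarrow u'\to j\to k,$$

which pays nothing but traverses $(u',j')$ backward.

A model with a separate variable for destination $k$ on that arc rejects the negative flow. A model that sees only a sum over many destinations accepts it, provided that the others send enough flow forward. The term $\eta KnQ$ in (13) supplies this forward flow. It is cheap because one payment for $(o,u')$ serves all the destinations. Lemma 2 says that every constraint behaves like such a sum, except toward $O(\alpha)$ destinations on average.

The trade-off also covers the setting of the multi-commodity experiments in [5], where several origins each serve their own destinations. The definitions of Section 1 extend directly, with groups that never mix origins.

**Corollary 9** *Suppose that each of $K_1$ origins serves $K_2$ destinations in the pure fixed-charge case. Let $K=K_1K_2$ and $1\le\alpha\le K_2$. Every such network has an $\alpha$-strong LP of size $O(|A|K/\alpha)$. For fixed $q$ and large $K$, some such network with $|A|=K^{O(1)}$ requires size $\Omega\big(|A|K/(\alpha\log^2(2\alpha))\big)$ for order $q$.*

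**Proof:** The proof of Proposition 1 decomposes each group's flow separately, so it applies unchanged. At most $4K_2/\alpha$ groups per origin are needed.

For the lower bound, add $K_1$ origins to $\mathcal N(K,n)$ and join each to $o$ by an arc of charge zero. The designs are those of $\mathcal N(K,n)$ together with the new arcs, and $Z_{SE}$ is unchanged. Theorem 8 applies. ■

The endpoints $\alpha=1$ and $\alpha=K_2$ correspond to the models SE and ME.

Finally, we show that small formulations are weak on our networks because of their size: the disaggregated model itself is close to the integer optimum. The proof is the rounding of Garg, Konjevod and Ravi [7], applied to paths of three arcs.

**Proposition 10** *On $\mathcal N(K,n)$ with pure fixed charges, the integer optimum is at most $2\lceil3\ln(2K)\rceil\,Z_{SE}$.*

**Proof:** Let $(x,y)$ be optimal for SE. We may assume $y_a=\max_kx_a^k$, so that $y_{uj}\le y_{ou}$. Make the following independent choices:

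1. Select each arc $(o,u)$ with probability $y_{ou}$.
2. For each selected $(o,u)$, select each arc $(u,j)$ with probability $y_{uj}/y_{ou}$.
3. For each selected $(u,j)$ and each $k$, select the path $o\to u\to j\to k$ with probability $x_{uj}^k/y_{uj}$.

This path is selected with overall probability $x_{uj}^k$. Each arc $a$ lies on a selected path with probability at most $y_a$, so the selected paths have expected cost at most $Z_{SE}$.

The number of selected paths to $k$ has mean 1 and second moment at most $2+\sum_u(x_{ou}^k)^2/y_{ou}\le3$. It is therefore positive with probability at least $1/3$. After $\lceil3\ln(2K)\rceil$ independent rounds, all destinations are connected with probability at least $1/2$. Conditioning on this event at most doubles the expected cost. ■

**Corollary 11** *Let $q$, $K$ and $n$ be as in Theorem 8. On $\mathcal N(K,n)$ with pure fixed charges, SE has integrality gap $O(\log K)$, while every formulation of order $q$ and size $N\ge|A|$ has worst-case integrality gap $\Omega\big(|A|K/(N\log^2K)\big)$.*

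**Proof:** The first statement is Proposition 10. For the second, let

$$\alpha=\frac{|A|K}{10^5q^4N\log_2^2(512K)}\le K.$$

If $\alpha<1$, there is nothing to prove. Otherwise, Theorem 8 gives fixed charges for which the formulation's value is below $Z_{SE}/\alpha$, and $Z_{SE}$ is at most the integer optimum. ■

## 6 Conclusions

For directed networks with unit demands and fixed charges, we have determined the worst-case size of an $\alpha$-strong formulation up to a factor $O(\log^2(2\alpha))$. Among formulations of bounded order whose constraints do not depend on the costs, the results give the following worst-case guidance:

- Keeping any fixed fraction of the disaggregated bound takes size $\Theta(|A|K)$.
- Reducing the size by a factor $\alpha$ costs nearly a factor $\alpha$ in the bound, and ordinary grouping attains this rate.
- Second-order cone constraints do not improve the rate.

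Three limitations remain. We have not removed the factor $\log^2(2\alpha)$, which comes from Lemma 5. Our networks have many more arcs than destinations, and we have not optimized the exponent 40 or treated undirected networks. Finally, the lower bound does not restrict methods that generate variables or cuts after seeing the costs.
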